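# The Ballot Rule Cannot Be Made Faster: Exact Lower Bounds for Terminating a Finite Learning Episode

Claude

*Autonomous unpublished manuscript*

*Abstract—* A learner receives $N$ rewards in random order and may abandon the episode at any time. Kuang and Leung observed that stopping as soon as the positive rewards cease to lead has termination error $2/(k+1)$, where $k>1$ is the ratio of positive to negative rewards. We prove that no rule achieves these errors faster. Any rule with no larger errors needs at least $\sum_{x\le a}\binom Nx/\binom Na$ trials on average when only $a\le N/2$ rewards are positive, and the ballot rule attains this bound for every $a$. Its optimality is exact for every $N$, holds against randomized rules that know $N$, and extends to all integer losses and all completely monotone trial costs, including every discount factor. This is a Wald–Wolfowitz theorem for sampling without replacement, where the usual two-hypothesis form is false. We also locate its limits. Complete monotonicity is necessary for optimality at all time scales, the probability of overrunning a deadline can be improved by an optimal factor asymptotic to $e\sqrt{(\log N)/2\pi}$, and optimality fails whenever a gain outweighs a loss.

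*Keywords—Ballot theorem; complete monotonicity; lower bound; premature termination; sampling without replacement; sequential test*

## I. INTRODUCTION

A termination rule should complete worthwhile episodes and leave the others quickly. Kuang and Leung [1] study the first requirement for a fixed collection of rewards in random order. They compute the error of a natural rule, which is an instance of the ballot theorem [2], and ask for mechanisms with smaller errors and greater fault tolerance. Never terminating has error zero, so how far their rules can be improved depends on the trials spent.

For independent rewards, their rule is a one-sided sequential probability ratio test. Wald and Wolfowitz [3] showed that probability ratio tests minimize expected duration given the errors under two hypotheses. Pabbaraju, Valiant and Verma [4] recently gave a geometric proof of optimality for symmetric Bernoulli hypotheses. For finite populations, Lai [5] analyses sequential tests asymptotically, and Kalman and Moscovich [6] optimize the early stopping of a finite majority vote. Novikov [7] characterizes Bayes-optimal rules for general dependent observations.

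The two-hypothesis theorem does not survive sampling without replacement. Take $N$ odd, and compare the episodes in which the positive rewards win by one and lose by one. The ballot rule completes the first with probability $1/N$ and spends about $\sqrt{\pi N/8}$ trials on the second. A blind rule that runs the whole episode with probability $1/N$, and otherwise never starts, has the same error and spends one trial on average.

We show that optimality returns, with no error term, once errors are compared on all winning episodes of length $N$. We know of no earlier result of this kind. The proof uses Lagrange multipliers, as is standard since [3]. The new step is to build them from the scale function of a skip-free walk (see [8]), treating the step probabilities as indeterminates and showing that all coefficients are nonnegative. Seeking one optimizer for all completely monotone costs follows the notion of universal optimality in [9][10].

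## II. THE COST OF A TERMINATION ERROR AND THE LIMITS OF ITS REDUCTION

### A. Termination Rules and an Exact Lower Bound

Rewards take values in a finite set $\mathcal R$ of integers whose largest element is $1$. The model of [1] is $\mathcal R=\{1,-1\}$. For a count vector $A=(A_v)_{v\in\mathcal R}$, put $|A|=\sum A_v$ and $S(A)=\sum vA_v$. Let $M(A)=|A|!/\prod A_v!$ be the number of its orderings, with $M(A)=0$ if a count is negative.

An *episode* is a vector $A\ge0$ with $|A|=N$, presented in uniformly random order. It is *favourable* if $S(A)>0$. We write $S_n$ for the sum of the first $n$ rewards.

After each $n=0,\dots,N-1$ trials, a *rule* decides whether to terminate. It may use $N$, the rewards seen so far, and independent randomness. Let $\tau\le N$ be the number of trials made, and let $p_\tau(A)=P_A(\tau<N)$. For favourable $A$, this is the *termination error*.

**Rule I** [1]: *Terminate at the first $n\ge1$ with $S_n\le0$.*

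By the ballot theorem for integer steps at most $1$ [2], its error is $1-S(A)/N$. For rewards $\pm1$, with $x$ negative and $kx$ positive, this equals $2x/N=2/(k+1)$. Call a rule *accurate* if its error is at most that of Rule I on every favourable episode of length $N$.

For an integer $d\ge0$, a rule has *tolerance $d$* if it continues when $S_n>-d$ and terminates when $S_n<-d$. It may act arbitrarily when $S_n=-d$. Rule I has tolerance $0$.

Let trial $n+1$ cost $\gamma_n$, so that the expected cost on episode $B$ is
$$C_\tau(B)=E_B\sum_{n<\tau}\gamma_n .$$
Write $\nabla\gamma_n=\gamma_n-\gamma_{n+1}$. The costs are *completely monotone* if $\nabla^j\gamma_n\ge0$ for all $n,j\ge0$ with $n+j\le N-1$. Examples are $\gamma_n=1$, $\gamma_n=\beta^n$ with $0<\beta<1$, and $\gamma_n=1/(n+1)$.

**Theorem 1.** For every episode $B$ and all completely monotone costs, there are weights $V(A)\ge0$ such that every rule satisfies
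$$M(B)\,C_\tau(B)\ \ge\sum_{A\text{ favourable}}V(A)\,M(A)\,\bigl(1-p_\tau(A)\bigr),\tag{1}$$
with equality for every rule of tolerance $0$. Hence Rule I minimizes $C_\tau(B)$ among accurate rules, simultaneously for all $B$ and all such costs.

**Proof.** We carry a general tolerance $d$ for later use.

*Step 1: a positive functional.* Newton's interpolation formula gives
$$\gamma_n=\sum_{i=0}^{N-1}\bigl(\nabla^i\gamma_{N-1-i}\bigr)\binom{N-1-n}{i}.$$
Use it to define $\gamma_n$ for $n<0$. Its coefficients are nonnegative, so $\nabla^j\gamma_n\ge0$ still holds whenever $n+j\le N-1$.

For $A\in\mathbb Z^{\mathcal R}$, put $f(A)=M(B-A)$, and let $A+v$ denote $A$ with one more reward $v$. Pascal's rule gives $f(A)=\sum_vf(A+v)$ for $|A|<N$.

Take indeterminates $X_v$ and put $\delta=1-\sum_vX_v$. On Laurent polynomials whose monomials have total degree at most $N-1$, define a linear functional by $\Lambda(X^A)=\gamma_{|A|}f(A)$. Expanding $\delta^j$ and applying Pascal's rule, we obtain
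$$\Lambda(X^A\delta^j)=\bigl(\nabla^j\gamma_{|A|}\bigr)f(A)\ge0\qquad\text{for }|A|+j\le N-1.\tag{2}$$

*Step 2: the weights.* Set $Q_y=0$ for $y\le0$, and define $Q_1,Q_2,\dots$ successively by
$$\sum_vX_vQ_{y+v}-Q_y=\mathbf 1\{y\ge0\}.\tag{3}$$
For $y<0$ this holds automatically, because every $v\le1$. With $R_y=Q_y-Q_{y-1}$, equation (3) for $y\ge0$ reads
$$X_1R_{y+1}=1+\delta\,Q_y+\sum_{v<0}X_v\,(R_y+R_{y-1}+\dots+R_{y+v+1}).\tag{4}$$
By induction, $R_y$ and $Q_y$ are sums, with nonnegative coefficients, of terms $X^E\delta^j$ satisfying
$$j\ge0,\qquad |E|+j=-1,\qquad E_1\ge-y.\tag{5}$$
For $A\ge0$ with $|A|\le N$, define
$$V(A)=\Lambda\bigl(X^AQ_{S(A)+d}\bigr).$$
Then $V\ge0$ by (2) and (5), and $V(A)=0$ when $S(A)\le-d$. Multiplying (3) by $X^A$ and applying $\Lambda$ gives
$$\sum_vV(A+v)-V(A)=\gamma_{|A|}f(A)\,\mathbf 1\{S(A)\ge-d\}\qquad(|A|<N).\tag{6}$$

*Step 3: summation over histories.* We evaluate $f$, $V$ and $S$ on a word $w$ of rewards through its counts. Given that the rewards begin with $w$, let $\rho(w)$ be the probability that $\tau\ge|w|$, and $\kappa(w)$ the probability that $\tau>|w|$. These depend only on the rule, and they satisfy $\rho(\emptyset)=1$ and $\rho(wv)=\kappa(w)\le\rho(w)$.

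Episode $B$ begins with $w$ with probability $f(w)/M(B)$, so
$$M(B)C_\tau(B)=\sum_{|w|<N}\kappa(w)\gamma_{|w|}f(w).$$
Multiply (6) by $\kappa(w)$ and sum over $|w|<N$. The sum of $\rho$ over the orderings of an episode $A$ is $M(A)(1-p_\tau(A))$. Therefore
$$\begin{aligned}M(B)C_\tau(B)={}&\sum_{|A|=N}V(A)M(A)\bigl(1-p_\tau(A)\bigr)-V(0)\\&+\sum_{\substack{|w|<N\\S(w)>-d}}\bigl(\rho(w)-\kappa(w)\bigr)V(w)+\sum_{\substack{|w|<N\\S(w)<-d}}\kappa(w)\gamma_{|w|}f(w).\end{aligned}\tag{7}$$
The last two sums are nonnegative, and they vanish for a rule of tolerance $d$. When $d=0$, we have $V(0)=0$ and only favourable episodes carry weight. This proves (1). ∎

### B. Consequences for Rules I and II

In this subsection and the next, rewards are $\pm1$. Episode $B$ has $a$ positive and $b=N-a$ negative rewards, and $p_\tau(x)$ is the error on the episode with $x$ negative rewards.

**Corollary 1.** For $a\le N/2$, every rule satisfies
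$$\binom Na E_B\tau\ \ge\sum_{x\le a,\ x<N/2}\bigl(2(a-x)+1\bigr)\binom Nx\bigl(1-p_\tau(x)\bigr).\tag{8}$$
In particular, every accurate rule satisfies
$$E_B\tau\ \ge\ \sum_{x\le a}\binom Nx\Big/\binom Na.\tag{9}$$
Rule I attains (9). For $a=\lfloor N/2\rfloor$ it is the only accurate rule that does.

**Proof.** Take $d=0$ and $\gamma_n=1$. By (2), terms containing $\delta$ contribute nothing. Dropping them from (4) leaves $R_y=X_1^{-1}\sum_{0\le t<y}(X_{-1}/X_1)^t$. Hence, for $i$ positive and $j<i$ negative rewards,
$$V(i,j)=\sum_{t=0}^{i-j-1}(i-j-t)\,f(i-1-t,\ j+t).\tag{10}$$
At $(i,j)=(N-x,x)$, only $t=b-x$ and $t=b-x-1$ can contribute. They give $(a-x)_++(a-x+1)_+$, which proves (8).

Rule I completes $\binom{N-1}{x}-\binom{N-1}{x-1}$ orderings. Summation by parts turns the right side of (8) into
$$\binom{N-1}{a}+2\sum_{x<a}\binom{N-1}{x}=\sum_{x\le a}\binom Nx.$$

Now suppose an accurate rule attains (9) with $a=\lfloor N/2\rfloor$. Every favourable episode has positive weight, so the rule has exactly the errors of Rule I, and the last two sums in (7) vanish. The term of (10) with $i-1-t=\lfloor(i+j-1)/2\rfloor$ is positive, so the rule never terminates while $S_n>0$. It makes the first trial, because $p_\tau(0)=0$. It therefore completes every ordering of a favourable episode that Rule I completes.

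The rule must terminate after an opening negative reward, since $f(0,1)>0$. If it could continue at a tie $w\ne\emptyset$, then $w$ followed by positive rewards would be an additional completed ordering, making an error strictly smaller. So it is Rule I. ∎

The second rule of [1], in the form analysed there, is the following.

**Rule II** [1]: *If the first reward is negative, discard it and apply Rule I to the remaining rewards. Otherwise apply Rule I from the start.*

The expression $2(x-1)/(N-1)$ in [1] is its error given an opening negative reward. Its unconditional error is $\frac xN\bigl(1+\frac{2(x-1)}{N-1}\bigr)$. We compare it with a new rule.

**Rule III**: *If the first two rewards are $+,-$, terminate only when $S_n<0$. Otherwise apply Rule I.*

**Corollary 2.** For $N\ge3$, Rule III has the same errors as Rule II and makes $b/N$ fewer trials on average. No rule with errors at most these saves more, on any episode.

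**Proof.** Rule II extends Rule I by taking a second trial after an opening $-$, and by running from $-,+$ until $S_n<0$. Rule III extends Rule I by running from $+,-$ until $S_n<0$. These two words have the same counts, so the two runs have the same effect on errors and duration. The remaining difference is the extra second trial, which occurs with probability $b/N$. Rule III has tolerance $0$, so it attains (1). ∎

Greater fault tolerance reduces the error further. By reflection, terminating only when $S_n<-d$ has error $\binom N{x-d-1}/\binom Nx\le k^{-d-1}$.

**Corollary 3.** Suppose that $b-a>2d$ and the costs are completely monotone. Then any rule of tolerance $d$ minimizes $C_\tau(B)$ among rules whose errors on favourable episodes are no larger than its own.

**Proof.** By (2) and (5), $V(N-x,x)>0$ requires $N-x-(N-2x+d)\le a$. This gives $x\le a+d<N/2$. So only favourable episodes carry weight in (7). ∎

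The threshold is sharp. Suppose $N$ is even, $1\le d\le N/2$ and $0\le b-a\le2d$. Then $B$ can open with $N/2-d$ positive rewards followed by $N/2$ negative ones. A rule of tolerance $d$ may continue there, although no favourable episode opens this way.

### C. Costs for Which Rule I Can Be Improved

For even $N$, the *balanced* episode has $a=b=N/2$. We first prove a converse to Theorem 1.

**Theorem 2.** Let $\gamma:[0,\infty)\to[0,\infty)$ be continuous, nonincreasing and integrable. The following are equivalent.

1. For all integers $L\ge1$ and all even $N$, with costs $\gamma_n=\gamma(n/L)$, Rule I has the least cost on the balanced episode among accurate rules.
2. There is a positive measure $\nu$ such that $\gamma(t)=\int_0^\infty e^{-\lambda t}\,\nu(d\lambda)$.

**Proof.** Statement 2 makes the costs completely monotone, so it implies statement 1 by Theorem 1. Assume statement 1.

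Let $u_m$ be the probability that a fair walk is positive at times $1,\dots,m$. The ballot theorem gives $u_m=E(S_m)_+/m$. Hence $u_m\le1/(2\sqrt m)$ and $u_m\sim(2\pi m)^{-1/2}$. Put
$$G_L(n)=\sum_{m\ge1}\gamma\Bigl(\frac{n+m}L\Bigr)u_m,\qquad F(t)=\int_0^\infty\frac{\gamma(t+s)}{\sqrt{2\pi s}}\,ds.$$
By dominated convergence, $L^{-1/2}G_L(n)\to F(t)$ when $L\to\infty$ and $n/L\to t$. We claim that
$$\sum_{\ell=0}^j(-1)^\ell\binom j\ell F(t+\ell h)\ge0\qquad(j\ge0,\ \ t,h>0).\tag{11}$$

Suppose (11) fails. Put $\lambda_\ell=(-1)^\ell\binom j\ell$ for $\ell\ge1$ and $\lambda_0=1+\eta$, with $\eta>0$ so small that $\sum\lambda_\ell F(t+\ell h)<0$. Let $H=\lfloor hL/2\rfloor$, $i_\ell=\lfloor tL/2\rfloor+\ell H$ and $n_\ell=2i_\ell$. Fix $L$ so large that $i_0\ge1$, $H\ge2$ and
$$\sum_\ell\lambda_\ell G_L(n_\ell)+\gamma(0)\sum_\ell|\lambda_\ell|<0.\tag{12}$$
Choose $\varepsilon>0$ so that every $\varepsilon_\ell=\varepsilon2^{n_\ell}|\lambda_\ell|$ is at most $1$. Modify Rule I as follows, where exponents denote repetition.

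- For even $\ell$, after the word $+^{i_\ell}-^{i_\ell}$, with probability $\varepsilon_\ell$ make one more trial and then resume Rule I.
- For odd $\ell$, after the word $+^{i_\ell+1}-^{i_\ell}$, terminate with probability $\varepsilon_\ell$.

Rule I reaches each of these words. None is a prefix of another, so the effects of the changes add.

*Errors.* Let $W(m,r)=\frac rm\binom m{(m+r)/2}$ be the number of $m$-step paths from $0$ to $r>0$ that stay positive. On the episode with total $r$, the expected number of completed orderings changes by $\varepsilon\sum_\ell\lambda_\ell2^{n_\ell}W(N-n_\ell,r)$. We have
$$4W(m-2,r)=\frac{m^2-r^2}{(m-1)(m-2)}\,W(m,r).$$
With $\theta=1-r^2/N^2$, the change therefore equals
$$\varepsilon2^{n_0}W(N-n_0,r)\,\bigl[(1-\theta^H)^j+\eta+o(1)\bigr]$$
as $N\to\infty$, uniformly in $0<r\le N$. So the modified rule is accurate for large $N$.

*Cost.* On the balanced episode, a given tied prefix of length $n_\ell$ has probability tending to $2^{-n_\ell}$, and what remains is again balanced. The first $m$ partial sums of the remainder are positive with probability at most $1/(2\sqrt m)$, by the ballot theorem and the variance bound $m$. This probability tends to $u_m$.

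By dominated convergence, an even $\ell$ changes the cost in the limit by $\varepsilon\lambda_\ell(\gamma_{n_\ell}+G_L(n_\ell))$. An odd $\ell$ changes it by $\varepsilon\lambda_\ell G_L(n_\ell)$, because its word has the same counts as a tie followed by $+$. The total is negative by (12), which contradicts statement 1. This proves (11).

Tonelli's theorem now gives
$$\Gamma(t):=\int_t^\infty\gamma(s)\,ds=2\int_0^\infty\frac{F(t+s)}{\sqrt{2\pi s}}\,ds,$$
so $\Gamma$ also satisfies (11). Bernstein's theorem [11, Ch. IV] states that a continuous function on $[0,\infty)$ satisfying (11) is the Laplace transform of a finite positive measure. Differentiating $\Gamma$ yields statement 2. ∎

Thus Rule I is optimal under exponential discounting, but not always under the profiles $(1-t)_+$ or $e^{-t^2}$. For the chance of overrunning a deadline, the possible improvement is unbounded, and we can determine it.

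**Theorem 3.** Fix $0<u<1$. Let $n=\lfloor uN\rfloor$ and $q=\sqrt{(N-n)/(nN)}$, and let $N\to\infty$ through even values. On the balanced episode, Rule I has $P(\tau>n)\sim q/\sqrt{2\pi}$, whereas
$$\min_{\tau\text{ accurate}}P(\tau>n)\ \sim\ \frac{q}{e\sqrt{\log N}}.\tag{13}$$

**Proof.** Let $P_r$ refer to the episode with total $r$. Put $\sigma=nq$ and $h=r/(Nq)$. Then $S_n$ has mean $h\sigma$, and accuracy requires completion with probability at least $r/N=qh$.

Let $\phi$ and $\Psi$ be the standard normal density and upper tail. With $K_m(s)=\binom m{(m+s)/2}$, Stirling's formula gives
$$P_r(S_n=s)=\frac{K_n(s)K_{N-n}(r-s)}{K_N(r)}\sim\frac2\sigma\,\phi\Bigl(\frac s\sigma-h\Bigr),$$
uniformly for $0\le h\le\log N$ and $|s|\le N^{0.6}$ with $s\equiv n\pmod 2$. Hoeffding's inequality without replacement [12] bounds each tail at distance $D$ from the mean by $e^{-D^2/(2n)}$. Hence
$$P_r(S_n\ge z\sigma)\sim P_r(S_n>z\sigma)\sim\Psi(z-h)\tag{14}$$
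uniformly for $0\le z,h\le\log N$. For Rule I, the same estimates and the ballot theorem give $P_0(\tau>n)=E_0(S_n)_+/n\sim q/\sqrt{2\pi}$.

For an accurate rule, the event $\{\tau>n\}$ is a test on the first $n$ rewards with power at least $qh$ at every $r>0$. Conversely, such a test gives an accurate rule that terminates at time $n$ or never. The hypergeometric family has monotone likelihood ratio. By the Neyman–Pearson lemma, among tests of size at most $\alpha$ under $P_0$, a threshold test maximizes the power at all $r>0$. It continues when $S_n>z\sigma$ and randomizes at equality.

Take $\alpha=cq/\sqrt{\log N}$ with $c>0$ constant. Then $\Psi(z)\sim\alpha=N^{-1/2+o(1)}$, so $z\sim\sqrt{\log N}$. With $y=zh$, the required power is $qh\sim\alpha y/c$.

If $c<1/e$, choose $r$ so that $y\to1$. By (14), the power is asymptotic to $e\alpha<\alpha/c$. So no accurate rule has $P_0(\tau>n)\le\alpha$.

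If $c>1/e$, we check three ranges of $h$.

- **$h\le z/2$.** Since $-(\log\Psi)'(s)\ge s$, we have $\Psi(z-h)\ge\Psi(z)e^{y-h^2/2}$. The last factor is at least $(1-o(1))\,e\,y$. For $h\le z^{-1/2}$ this follows from $e^y\ge e\,y$. Otherwise $y\ge\sqrt z$ and the factor is at least $e^{3y/4}$. Since $e>1/c$, the power suffices.
- **$z/2<h\le\log N$.** The power is at least $(1-o(1))\Psi(z/2)=N^{-1/8+o(1)}$, while $qh=N^{-1/2+o(1)}$.
- **$h>\log N$.** Hoeffding's inequality bounds the error by $e^{-\Omega(\log^2N)}<2/N$, which suffices when $r<N$. When $r=N$ the error is zero.

So the threshold rule is accurate for large $N$, and (13) follows. ∎

### D. Gains Larger Than Losses

Theorem 1 allows a loss to be any integer multiple of the gain. In the opposite direction it always fails. For rewards $g$ and $-1$, define Rule I, favourable episodes and accuracy through the cumulative reward, as before.

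**Theorem 4.** For every real $g>1$ and all sufficiently large $N$, some accurate rule has smaller expected duration than Rule I on an unfavourable episode.

**Proof.** Choose an integer $a$ so large that $J=\lceil ga\rceil-1\ge a+2$, and put $J'=\lceil g(a+1)\rceil$. Let $\varepsilon=2^{-N}$ and $\varepsilon'=K\varepsilon N^{1-J}$, where $K$ is a large constant. Make three changes to Rule I, which affect disjoint sets of orderings.

1. After $+^a-^J$, where Rule I continues, terminate with probability $\varepsilon$.
2. After $+^{a+1}$, never terminate.
3. After an opening $-$, make a second trial with probability $\varepsilon'$. If it is positive, never terminate. Otherwise terminate.

Consider a favourable episode with $x$ negative rewards. For large $N$ it has more than $a$ positive ones. Change 1 loses at most $\varepsilon\binom{N-a-J}{x-J}\le1$ completed orderings in expectation, and none if $x<J$. If $x\ge J'$, change 2 gains at least one, beginning with $+^{a+1}-^{J'}$. For the finitely many $x$ with $J\le x<J'$, change 3 gains $\varepsilon'\binom{N-2}{x-1}$, which covers the loss once $K$ is large. So the new rule is accurate.

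The episode with exactly $a$ positive rewards is unfavourable for large $N$, and change 2 never applies to it. Change 1 saves at least $\varepsilon/\binom Na\ge\varepsilon N^{-a}$ trials on average. Change 3 adds at most $\varepsilon'(1+a)=O(\varepsilon N^{-a-1})$. ∎

## III. EXACT COMPUTATIONS AND RESULTS INTERPRETATION

Table I evaluates Corollaries 1 and 2 for $N=10$. The entries are exact values rounded to three decimals. On the favourable episodes with $x=0,\dots,4$, Rule I completes $1,8,27,48,42$ orderings, while Rules II and III complete $1,9,34,68,70$.

TABLE I. EXPECTED NUMBER OF TRIALS FOR $N=10$

| Positive rewards $a$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Rule I, equal to bound (9) | 1.100 | 1.244 | 1.467 | 1.838 | 2.532 |
| Rule II | 2.100 | 2.267 | 2.550 | 3.057 | 3.992 |
| Rule III, equal to bound (8) at the errors of Rule II | 1.200 | 1.467 | 1.850 | 2.457 | 3.492 |

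Inequality (8) can be read as a price list. Each ordering with $x\le a$ negative rewards that is rescued from termination costs at least $2(a-x)+1$ trials, summed over the orderings of $B$. Rule III rescues $1,7,20,28$ orderings for $x=1,\dots,4$. On the balanced episode their prices are $9,7,5,3$, for a total of $242$. Dividing by its $252$ orderings gives the gap of $0.960$ between the first and last rows.

The constructions in Theorems 2 and 4 show that hypotheses of Theorem 1 are needed, and their savings are very small. The saving in Theorem 3 is an unbounded factor, but the rule that achieves it always makes at least $n$ trials.

## IV. CONCLUSIONS AND FUTURE WORK

At the errors $2/(k+1)$, Rule I of [1] cannot be shortened on any episode, for any episode length or completely monotone cost. Rule II can be shortened by exactly $b/N$ trials on average. Every further reduction of the error must pay the price in (8). Larger improvements become possible when the objective changes, as the deadline bound (13) shows.

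Two cases remain open. For rewards $1$ and $-\theta$, Rule I is optimal when $\theta$ is a positive integer and is not optimal when $0<\theta<1$; we do not know the answer for noninteger $\theta>1$. It would also be useful to find the fastest rule with the errors of tolerance $d\ge1$ on the nearly balanced episodes excluded by Corollary 3.

## REFERENCES

[1] N. L. Kuang and C. H. C. Leung, "Performance dynamics and termination errors in reinforcement learning – a unifying perspective," arXiv:1902.04179, 2019.

[2] L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.

[3] A. Wald and J. Wolfowitz, "Optimum character of the sequential probability ratio test," *Ann. Math. Statist.*, vol. 19, 1948.

[4] C. Pabbaraju, G. Valiant and R. Verma, "A simple geometric proof of the optimality of the sequential probability ratio test for symmetric Bernoulli hypotheses," arXiv:2510.15790, 2025.

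[5] T. L. Lai, "Sequential tests for hypergeometric distributions and finite populations," *Ann. Statist.*, vol. 7, pp. 46–59, 1979.

[6] J. Kalman and A. Moscovich, "Optimized sequential testing for binary ensemble classifiers," arXiv:2606.15237, 2026.

[7] A. Novikov, "Optimal sequential procedures with Bayes decision rules," *Kybernetika*, vol. 46, pp. 754–770, 2010.

[8] F. Avram and M. Vidmar, "First passage problems for upwards skip-free random walks via the scale functions paradigm," *Adv. Appl. Probab.*, vol. 51, 2019.

[9] H. Cohn and A. Kumar, "Universally optimal distribution of points on spheres," *J. Amer. Math. Soc.*, vol. 20, 2007.

[10] H. Cohn and Y. Zhao, "Energy-minimizing error-correcting codes," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[11] D. V. Widder, *The Laplace Transform*. Princeton University Press, 1941.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
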